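# Linear Adversarial Surrogate Risk Bounds Depend on the Geometry of the Attack Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes a surrogate risk, and a surrogate risk bound states how much robust accuracy this guarantees. For convex losses, Frank (2025) proved a linear bound when the optimal attack satisfies Massart's noise condition, and left open which data distributions have this property. We show that the answer depends on the attack norm. Consider piecewise continuous densities, one of them locally bounded below, for which the optimal robust classifier is bounded and nontrivial. If the norm is not 2-uniformly convex, then after almost every rotation of the data no consistent convex loss has a linear bound, whatever the radius. This covers $\ell_1$ and every $\ell_p$ with $2<p\le\infty$. If the norm is 2-uniformly convex, linear bounds can survive, and we compute the exact limit of the Massart margin as the radius tends to zero. For $\ell_\infty$ attacks on generic piecewise Lipschitz data, the best bound in terms of the excess surrogate risk $\delta$ has order $\delta^{1/2}$ for the hinge loss and $\delta^{1/3}$ for the logistic loss.

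## 1 Introduction

Robust classifiers are usually trained by minimizing the worst value of a convex loss over a ball around each data point. The quantity of interest is the adversarial classification risk, so one wants to bound its excess by a function of the excess surrogate risk. Without an adversary, linear bounds of this kind are common. The hinge loss has one for every distribution. Every consistent convex loss has one under Massart's noise condition, which keeps the conditional probability of each label away from $1/2$ (Bartlett et al., 2006; Massart and Nédélec, 2006).

With an adversary, convex losses can be inconsistent (Meunier et al., 2022), so any bound must depend on the distribution. Frank (2025) recovered a linear bound by imposing Massart's condition on the data *after an optimal attack*, and proved slower bounds in general. That paper asks which assumptions on the original data imply its noise condition, and whether its concave bound is optimal. Its lower bound concerns only the constant in the linear case. It therefore remained possible that linear bounds hold for most well-behaved distributions with little label noise.

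**Our Contributions:**

- For every norm that is not 2-uniformly convex, we prove that linear bounds fail for generic piecewise continuous data at every radius with a bounded, nontrivial optimal classifier (Theorem 2).
- For every 2-uniformly convex norm, we determine how much of the Massart margin survives a small attack (Theorem 3). The two results classify all norms. Among $\ell_p$ attacks, linear bounds generically survive exactly when $1<p\le2$ (Corollary 1).
- We find the optimal exponents for $\ell_\infty$ attacks (Theorem 4). The same exponents occur for every norm that is not 2-uniformly convex when one class is uniform on a Euclidean ball (Theorem 5).

These lower bounds hold for each fixed distribution, so distribution-dependent constants cannot avoid them. Section 8 compares them with earlier work.

## 2 Background and Preliminaries

### 2.1 Adversarial Risks and Surrogate Risk Bounds

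Let $d\ge2$. The classes $-1$ and $+1$ are described by measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$ with densities $p_0,p_1$ and total mass one. Put $\mathbb P=\mathbb P_0+\mathbb P_1$ and $\eta=p_1/(p_0+p_1)$. Attacks have radius $\epsilon>0$ in a norm $\|\cdot\|$ with closed unit ball $B$, and we set
$$K=2\epsilon B.$$
We write $|\cdot|$ for the Euclidean norm, $E^\circ$ for the interior of a set $E$, and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure. Positive constants $c,C$ may change from line to line.

Let $S_\epsilon(g)(x)$ and $I_\epsilon(g)(x)$ be the supremum and infimum of $g$ over $x+\epsilon B$. The adversarial risks of a Borel function $f$ are
$$R^\epsilon(f)=\int S_\epsilon(\mathbf 1_{f\le0})\,d\mathbb P_1+\int S_\epsilon(\mathbf 1_{f>0})\,d\mathbb P_0,\qquad R_\phi^\epsilon(f)=\int S_\epsilon(\phi(f))\,d\mathbb P_1+\int S_\epsilon(\phi(-f))\,d\mathbb P_0 .$$
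Their infima are $R_*^\epsilon$ and $R_{\phi,*}^\epsilon$. If $f$ minimizes $R^\epsilon$, then $\{f>0\}$ is an *adversarial Bayes classifier*. Set $C_\phi(\eta,a)=\eta\phi(a)+(1-\eta)\phi(-a)$ and $C^*_\phi(\eta)=\inf_aC_\phi(\eta,a)$.

**Assumption 1.** The loss $\phi$ is continuous and non-increasing, with limit $0$ at $+\infty$. The function $\psi(z)=\phi(0)-C_\phi^*(\frac12+z)$ vanishes at $0$ and is positive on $(0,\frac12]$.

We make this assumption throughout. For a convex loss, the condition on $\psi$ is ordinary consistency. Since $\psi$ is convex, it is increasing and $\psi(z)\le2\phi(0)z$. The hinge loss has $\psi(z)=2z$. The logistic, exponential and squared hinge losses have $\psi(z)\asymp z^2$.

The *optimal surrogate risk bound* $\Phi_*$ is the smallest concave non-decreasing function $\Phi:[0,\infty)\to[0,\infty)$ such that
$$R^\epsilon(f)-R^\epsilon_*\le\Phi\big(R_\phi^\epsilon(f)-R^\epsilon_{\phi,*}\big)\quad\text{for all Borel }f .$$
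We say that $\phi$ has a *linear bound* if $\Phi_*(\delta)\le C\delta$ for some $C$.

### 2.2 Optimal Attacks

We use the following result of Frank and Niles-Weed (2024, Theorem 9 and Lemma 24); see also Frank (2024a).

**Theorem 1.** There are measures $\mathbb P_0^*,\mathbb P_1^*$, couplings $\gamma_i$ of $\mathbb P_i$ and $\mathbb P_i^*$ supported on $\{\|x-x'\|\le\epsilon\}$, and a Borel version $\eta^*:\mathbb R^d\to[0,1]$ of $d\mathbb P_1^*/d\mathbb P^*$, where $\mathbb P^*=\mathbb P_0^*+\mathbb P_1^*$, such that
$$I_\epsilon(\eta^*)(x)=\eta^*(x')\quad\gamma_1\text{-a.e.},\qquad S_\epsilon(\eta^*)(x)=\eta^*(x')\quad\gamma_0\text{-a.e.}$$
Consequently $R_*^\epsilon=\int\min(\eta^*,1-\eta^*)\,d\mathbb P^*$, and $R^\epsilon_{\phi,*}=\int C^*_\phi(\eta^*)\,d\mathbb P^*$ for every $\phi$.

The law of $\eta^*$ under $\mathbb P^*$ does not depend on the choice of these objects (Lemma 2). The *noise profile* and *Massart margin* of the attack are
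$$h(z)=\mathbb P^*\big(|\eta^*-\tfrac12|\le z\big),\qquad \alpha(\epsilon)=\operatorname*{ess\,inf}_{\mathbb P^*}|\eta^*-\tfrac12| .$$
Massart's condition for the optimal attack says that $\alpha(\epsilon)>0$.

To vary the class prior, let $\mathbb P^w$ be the normalization of $(w\mathbb P_0,(1-w)\mathbb P_1)$, for $w\in(0,1)$. Theorem 1 holds for $\mathbb P^w$ with rescaled couplings and with $\eta^*$ replaced by
$$\frac{(1-w)\eta^*}{(1-w)\eta^*+w(1-\eta^*)}.$$
This substitution is increasing and bi-Lipschitz, and it sends $w$ to $\frac12$. Hence the noise profile of $\mathbb P^w$ has a linear upper or lower bound near zero exactly when the function $h_w(z)=\mathbb P^*(|\eta^*-w|\le z)$ does.

### 2.3 Norms and Distributions

The norm is *2-uniformly convex* if there is $c_B>0$ such that
$$\langle b-b',n\rangle\ge c_B|b-b'|^2\tag{1}$$
whenever $b,b'\in B$ and $n$ is an outer unit normal to $B$ at $b$. The $\ell_p$ norm has this property exactly when $1<p\le2$ (see Ball et al., 1994).

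**Definition 1.** Let $\Gamma$ be a finite, possibly empty, union of compact $C^2$ hypersurfaces without boundary. A distribution is *piecewise continuous* with jump set $\Gamma$ if $p_0,p_1$ are locally bounded and continuous off $\Gamma$, and $p_0$ is locally bounded away from zero. It is *piecewise Lipschitz* if, in addition, on each bounded set $|p_i(x)-p_i(y)|\le C|x-y|$ whenever the segment $[x,y]$ misses $\Gamma$.

The hypersurfaces may cross, and the densities need not jump on all of $\Gamma$. Polyhedral jumps are therefore allowed.

A unit vector $n$ is *regular* for $\Gamma$ if each hypersurface has nonzero Gauss curvature wherever $n$ is normal to it. By Sard's theorem for the Gauss map, almost every $n$ is regular. Thus any given $n$ is regular after almost every rotation of the data.

**Definition 2.** A distribution is *proper* at radius $\epsilon$ if some bounded set is an adversarial Bayes classifier and the empty set is not.

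If $\mathbb P_1$ has compact support, this only requires that always predicting $-1$ is suboptimal.

## 3 Main Results

We first relate surrogate risk bounds to the noise profile.

**Proposition 1.** For $0<z<\frac12$,
$$\Phi_*(\delta)\le h(z)+\frac{\delta}{\psi(z)}\quad(\delta\ge0),\qquad\qquad\Phi_*\big(m\psi(z)\big)\ge\frac m2\quad(0<m\le h(z)).$$
In particular, $\phi$ has a linear bound if and only if $\alpha(\epsilon)>0$.

The upper bound is a variant of Theorems 9 and 10 of Frank (2025). The lower bound adapts the sign-changing counterexamples of Meunier et al. (2022) and Frank (2024a). Our task is to determine $\alpha(\epsilon)$ and $h$ from the original data.

**Theorem 2.** Suppose the norm is not 2-uniformly convex. There is a unit vector $n_0$, depending only on the norm, with the following property. Let a distribution be piecewise continuous, with $n_0$ regular for its jump set. Then $\alpha(\epsilon)=0$ at every radius at which the distribution is proper. At these radii, no loss satisfying Assumption 1 has a linear bound.

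If the jump set is empty, the conclusion holds for every norm.

For the converse, call a piecewise continuous distribution a *Massart distribution* if:

- $\Gamma=\partial A$ for a nonempty bounded open set $A$ with $C^2$ boundary;
- each $p_i$ extends continuously to $\Gamma$ from inside and from outside $A$, with limits $p_i^{\rm in}$ and $p_i^{\rm out}$;
- $\eta>\frac12$ on $A$, $\eta<\frac12$ off $\bar A$, and $\alpha_0=\inf_{\mathbb R^d\setminus\Gamma}|\eta-\frac12|>0$.

A small attack mixes class $+1$ from just inside $A$ with class $-1$ from just outside. This suggests the quantities
$$\eta_\Gamma=\frac{p_1^{\rm in}}{p_1^{\rm in}+p_0^{\rm out}},\qquad\alpha_\Gamma=\min_\Gamma|\eta_\Gamma-\tfrac12| .$$

**Theorem 3.** If the norm is 2-uniformly convex, then every Massart distribution satisfies
$$\lim_{\epsilon\to0}\alpha(\epsilon)=\min(\alpha_0,\alpha_\Gamma).$$

The limit is positive exactly when $\max(p_0,p_1)$ jumps at every point of the Bayes decision boundary. For example, if the marginal density is continuous and labels are flipped at a constant rate, the margin tends to zero even for Euclidean attacks.

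**Corollary 1.** Fix a Massart distribution with $\alpha_\Gamma>0$ and a loss satisfying Assumption 1.

1. If the norm is 2-uniformly convex, every rotation of the distribution has a linear bound at all sufficiently small radii.
2. Otherwise, almost every rotation has no linear bound at any sufficiently small radius.

For $\ell_\infty$ attacks we can identify the rate that replaces the linear one.

**Theorem 4.** Let the norm be $\ell_\infty$ and fix $\epsilon>0$. Let the distribution be piecewise Lipschitz, with $e_1$ regular for its jump set. Let $J$ be the set of $w$ for which $\mathbb P^w$ is proper.

1. For all but countably many $w\in J$, the noise profile of $\mathbb P^w$ is at least $cz$ for small $z$. For small $\delta$, every loss then has $\Phi_*(\delta)\ge c\,\delta^{1/2}$, and every loss with $\psi(z)=O(z^2)$ has $\Phi_*(\delta)\ge c\,\delta^{1/3}$.
2. For almost every $w\in J$, every loss with $\psi(z)\asymp z^k$ has $\Phi_*(\delta)\asymp\delta^{1/(k+1)}$ for $\mathbb P^w$ as $\delta\to0$.

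In the setting of part 2, the orders compare as follows.

| Loss | No adversary, Massart's condition | Frank (2025), Theorem 11 | Optimal bound |
|---|---|---|---|
| hinge | $\delta$ | $\delta^{1/2}\log^{1/2}(1/\delta)$ | $\delta^{1/2}$ |
| logistic, exponential, squared hinge | $\delta$ | $\delta^{1/4}\log^{1/2}(1/\delta)$ | $\delta^{1/3}$ |

Theorem 10 of Frank (2025), optimized over its parameter, gives the orders in the last column when its transport map hypothesis holds. On these distributions it can therefore be improved only by a constant factor.

### Examples

The same rates arise for every norm covered by Theorem 2.

**Theorem 5 (a ball in a uniform background).** Let $D$ be the closed Euclidean unit ball. Let $p_1=c_1\mathbf 1_D$, and let $p_0$ be continuous, positive, and equal to $c_0$ on $D+K$. Suppose the norm is not 2-uniformly convex, and put
$$J=\{w\in(0,1):(1-w)c_1\operatorname{vol}(D)>wc_0\operatorname{vol}(D+K)\}.$$
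Then the conclusion of Theorem 4(1) holds for every $w\in J$, and that of Theorem 4(2) holds for almost every $w\in J$.

Take $c_1>c_0$, a small radius and a typical prior near the given one. The logistic loss then has a linear bound under $\ell_2$ attacks by Theorem 3. Under $\ell_p$ attacks with any $p>2$, its optimal bound is a cube root.

**Example 1 (exceptional rotations exist).** Replace $D$ by $B$, and suppose $c_1>(1+2\epsilon)^dc_0$. Then $\alpha(\epsilon)>0$, as we verify at the end of Section 4.2. Thus an axis-parallel cube has a linear bound under $\ell_\infty$ attacks. By Theorem 2, almost every rotated cube has none at any radius at which it is proper.

## 4 Proof of Proposition 1 and Reduction to Sets

We need a standard fact about parallel sets, proved in Appendix A.

**Lemma 1.** For $E\subset\mathbb R^d$ and $r>0$, the set $E+rB^\circ$ has locally finite perimeter and a Lebesgue-null boundary. In particular, it agrees with $\bar E+rB$ up to a null set.

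We glue the couplings of Theorem 1 into a measure $\pi$ on triples $(x,y,x')$. Draw $x'$ from $\mathbb P^*$, then draw $x$ from $\gamma_1(\cdot\mid x')$ and $y$ from $\gamma_0(\cdot\mid x')$. Set $x=x'$ if $\eta^*(x')=0$, and set $y=x'$ if $\eta^*(x')=1$. Under $\pi$, the symbol $\eta^*$ means $\eta^*(x')$. Writing $u=I_\epsilon(\eta^*)$, we have:

- $x'$ lies in both $x+\epsilon B$ and $y+\epsilon B$, so $y-x\in K$;
- the $x$-marginal of $\eta^*\pi$ is $\mathbb P_1$, and the $y$-marginal of $(1-\eta^*)\pi$ is $\mathbb P_0$;
- $u(x)=\eta^*$ almost everywhere on $\{\eta^*>0\}$.

### 4.1 Proof of Proposition 1

The two excess risks are the $\pi$-integrals of
$$\begin{aligned}i&=\eta^*S_\epsilon(\mathbf 1_{f\le0})(x)+(1-\eta^*)S_\epsilon(\mathbf 1_{f>0})(y)-\min(\eta^*,1-\eta^*),\\ i_\phi&=\eta^*S_\epsilon(\phi(f))(x)+(1-\eta^*)S_\epsilon(\phi(-f))(y)-C_\phi^*(\eta^*).\end{aligned}$$
Both balls contain $x'$, so $0\le i\le1$ and $i_\phi\ge0$.

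**Upper bound.** Suppose $\eta^*>\frac12+z$ and $i>0$. Then $f$ takes a value $a\le\min(0,f(x'))$ on $x+\epsilon B$. The first two terms of $i_\phi$ therefore sum to at least
$$C_\phi(\eta^*,a)\ge C_\phi(\tfrac12,a)\ge\phi(0).\tag{2}$$
Hence $i_\phi\ge\psi(z)$. The case $\eta^*<\frac12-z$ is symmetric. Integrating $i\le\mathbf 1_{|\eta^*-1/2|\le z}+i_\phi/\psi(z)$ gives the bound.

**Lower bound.** Let $a_\phi(\eta)\in[-\infty,\infty]$ be the smallest minimizer of $C_\phi(\eta,\cdot)$. It is non-decreasing in $\eta$ (Frank and Niles-Weed, 2024, Lemma 25). By (2) and its mirror image, it is positive for $\eta>\frac12$ and negative for $\eta<\frac12$.

Let $Z=\{|\eta^*-\frac12|\le z\}\subset\mathbb R^d$, and let $Z_t=Z+tB^\circ$ for $0<t<1$. On $Z_t$, set $f_t=t\mathbf 1_{\mathbb Q^d}$. Elsewhere, let $f_t$ be $a_\phi(\eta^*)$ truncated to $[-1/t,1/t]$.

If $x'\in Z$, both balls contain rational and non-rational points of $Z_t$, so $i\ge\frac12$. Thus $R^\epsilon(f_t)-R_*^\epsilon\ge h(z)/2$.

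For the surrogate risk, recall that on $\{\eta^*>0\}$ the point $x'$ minimizes $\eta^*$ over $x+\epsilon B$. There are three cases.

- If $\eta^*<\frac12-z$, then $f_t\ge a_\phi(\eta^*(x'))$ on this ball.
- If $x'\in Z$, then $f_t\ge0$ on this ball.
- If $\eta^*>\frac12+z$, the ball misses $Z$. By Lemma 1, it almost surely misses $Z_t$ for small $t$. Then $f_t\ge\min(a_\phi(\eta^*(x')),1/t)$ on the ball.

The symmetric statements hold for $y$, with $f_t\le t$ in the middle case. Also $i_\phi\le\phi(-1)$ for all $t$. The reverse Fatou lemma gives
$$\limsup_{t\to0}\big(R_\phi^\epsilon(f_t)-R^\epsilon_{\phi,*}\big)\le\int_Z\big(\phi(0)-C^*_\phi(\eta^*)\big)\,d\mathbb P^*\le\psi(z)h(z).$$
The function $\Phi_*$ is continuous on $(0,\infty)$, so the claim holds for $m=h(z)$. Concavity and $\Phi_*(0)\ge0$ give it for smaller $m$.

Finally, if $\alpha(\epsilon)>0$, use the upper bound with $z<\alpha(\epsilon)$. If $\Phi_*(\delta)\le C\delta$, the lower bound forces $h(z)=0$ whenever $C\psi(z)<\frac12$. ∎

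### 4.2 A Problem About Sets

To classify the points of a set $U$ robustly as $+1$, one must give up the class $-1$ points in $U+K$. For Borel $U$ and $w\in(0,1)$, define
$$G_w(U)=(1-w)\mathbb P_1(U)-w\mathbb P_0(U+K),\qquad M(w)=\int(\eta^*-w)_+\,d\mathbb P^* .$$
The marginals of $\pi$ give the identity
$$M(w)-G_w(U)=\int|\eta^*-w|\,\big|\mathbf 1_U(x)-\mathbf 1_{\eta^*>w}\big|\,d\pi+w\int(1-\eta^*)\big(\mathbf 1_{U+K}(y)-\mathbf 1_U(x)\big)\,d\pi .\tag{3}$$
Both integrands are nonnegative. Let $U_w$ be the support of the restriction of $\mathbb P_1$ to $\{u>w\}$.

**Lemma 2.** The maximum of $G_w$ is $M(w)$, and $U_w$ attains it. Every maximizer lies between $\{u>w\}$ and $\{u\ge w\}$ up to $\mathbb P_1$-null sets. The distribution $\mathbb P^w$ is proper exactly when $U_w$ is nonempty and bounded.

*Proof.* Choose a Borel set $U\subset\{u>w\}\cap U_w$ with $\mathbb P_1(U)=\mathbb P_1(u>w)$. Taking midpoints shows that $U+K\subset\{S_\epsilon(\eta^*)>w\}$. Hence
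$$G_w(U)\ge\int_{\eta^*>w}\big((1-w)\eta^*-w(1-\eta^*)\big)\,d\mathbb P^*=M(w).$$
By Lemma 1, the same holds for $\bar U=U_w$. The first two claims now follow from (3).

For the last claim, reweighting reduces to $w=\frac12$. We have $R_*^\epsilon=\mathbb P_1(\mathbb R^d)-2M(\frac12)$. So $U_{1/2}+\epsilon B$ is an adversarial Bayes classifier, and the empty set is one exactly when $U_{1/2}$ is empty. If $A$ is a bounded adversarial Bayes classifier, the closure of $\{x:x+\epsilon B\subset A\}$ maximizes $G_{1/2}$. This closure is bounded and contains $U_{1/2}$. ∎

The function $M=\max_U G_{\cdot}(U)$ determines the law of $\eta^*$. In particular, for $0<z<\frac12$,
$$M(\tfrac12+z)+M(\tfrac12-z)-2M(\tfrac12)=\int\big(z-|\eta^*-\tfrac12|\big)_+\,d\mathbb P^* .\tag{4}$$
Therefore $\alpha(\epsilon)\ge z$ if a single set maximizes $G_w$ for all $w$ with $|w-\frac12|\le z$.

This verifies Example 1. There it suffices to consider $U\subset B$, and then $U+K\supset(1+2\epsilon)U$, with equality for $U=B$. So $B$ maximizes $G_w$ for all $w$ near $\frac12$.

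## 5 Proof of Theorem 2

Under Massart's condition, the optimal set does not move when the prior changes slightly. We show that its boundary must then be held in place by jumps of the densities, separately for each normal direction. Near a direction in which $B$ is flat, a curved jump set cannot do this.

### 5.1 Geometric Lemmas

Let $E$ be a bounded set of finite perimeter, with reduced boundary $\partial^*E$ and outer normal $\nu_E$. We use three standard facts (Maggi, 2012, Theorems 15.5, 15.9 and 16.2, and Proposition 10.5).

- Blow-ups of $E$ at $x\in\partial^*E$ converge to the half-space with outer normal $\nu_E(x)$.
- $\mathcal H$-almost every point at which $E$ has neither density $0$ nor density $1$ lies in $\partial^*E$.
- At $\mathcal H$-almost every point where $\partial^*E$ meets a $C^1$ hypersurface, $\nu_E$ is normal to that hypersurface.

Fix a unit vector $e$. As $t\downarrow0$,
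$$t^{-1}\mathbf 1_{E\setminus(E-te)}\,dx\quad\text{and}\quad t^{-1}\mathbf 1_{(E+te)\setminus E}\,dx\quad\text{converge weakly to}\quad\omega_E=\langle\nu_E,e\rangle_+\,\mathcal H|_{\partial^*E}.\tag{5}$$
Indeed, $t^{-1}(\mathbf 1_E-\mathbf 1_E(\cdot+te))$ converges to $-\partial_e\mathbf 1_E$, and its total variation never exceeds that of the limit. Its positive part therefore converges as well. The second set in (5) is a translate of the first.

Let $\sigma_E(n)=\sup_{x\in E}\langle x,n\rangle$. By Alexandrov's theorem, the subdifferential of $\sigma_E$ is differentiable at almost every unit vector $n$ (Villani, 2009, Theorem 14.25). We regard its derivative $\nabla^2\sigma_E(n)$ as a positive semidefinite operator on $n^\perp$.

For a Borel set $N$ of unit vectors, define the *contact set*
$$E[N]=\{x\in\partial^*E:\ \nu_E(x)\in N,\ \langle x,\nu_E(x)\rangle=\sigma_E(\nu_E(x))\}.$$
For a convex body $E$, the measure $\mu_E(N)=\mathcal H(E[N])$ is its surface area measure. The next two lemmas are proved in Appendix B.

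**Lemma 3.** Let $U$ be compact and nonempty, and let $W=U+K^\circ$. For every Borel set $N$,
$$\mathcal H(W[N])\ge\mu_K(N),\qquad\mathcal H(W[N])\ge\int_N\det\big(\nabla^2\sigma_U+\nabla^2\sigma_K\big)\,d\mathcal H .$$

Call a unit vector *round* if, on some neighborhood of it, $\mu_B$ is absolutely continuous and $\nabla^2\sigma_B$ is $\mu_B$-essentially bounded.

**Lemma 4.** If every unit vector is round, the norm is 2-uniformly convex.

Under the hypothesis of Theorem 2, we can therefore choose $n_0$ that is not round. If $B$ is a polytope, any facet normal will do.

### 5.2 Massart's Condition Ties the Boundary to the Jump Set

**Lemma 5.** Suppose a piecewise continuous distribution is proper and $\alpha(\epsilon)>0$. Then there is a nonempty compact set $U$ of finite perimeter such that, with $W=U+K^\circ$,
$$\mathcal H(W[N])\le C\big(\mathcal H(U[N]\cap\Gamma)+\mathcal H(W[N]\cap\Gamma)\big)\quad\text{for all Borel }N.\tag{6}$$

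*Proof.* Put $W=U_{1/2}+K^\circ$ and $U=(W^c+K^\circ)^c$. Then $U$ is compact, contains $U_{1/2}$, and satisfies $U+K^\circ=W$. By Lemma 1, both sets have finite perimeter and $U$ maximizes $G_{1/2}$.

**Step 1: two transport plans with slack.** Since $\alpha(\epsilon)>0$, there is $\theta\in(0,1)$ with
$$\min(\eta^*,1-\eta^*)\le\theta\max(\eta^*,1-\eta^*)\quad\pi\text{-a.e.}$$
By (3), $x\in U$ exactly when $\eta^*>\frac12$, up to a $\pi$-null set. On $\{\eta^*<1\}$, this is also equivalent to $y\in W$. Define
$$\pi_+=(1-\eta^*)\mathbf 1_{\eta^*>1/2}\,\pi,\qquad\pi_-=\eta^*\mathbf 1_{\eta^*<1/2}\,\pi .$$
The $y$-marginal of $\pi_+$ is $\mathbb P_0|_W$, and its $x$-marginal is at most $\theta\,\mathbb P_1|_U$. The $x$-marginal of $\pi_-$ is $\mathbb P_1|_{U^c}$, and its $y$-marginal is at most $\theta\,\mathbb P_0|_{W^c}$.

**Step 2: passing to the boundary.** Fix a unit vector $e$. Restrict $\pi_+$ to $\{y+te\notin U+K\}$, where necessarily $x+te\notin U$. Restrict $\pi_-$ to $\{x-te\in U\}$, where necessarily $y-te\in U+K$. Divide both restrictions by $t$.

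By (5), the resulting measures on pairs $(x,y)$ have bounded mass, and they are supported in a fixed compact set. Let $\pi^0_\pm$ be weak limits along a sequence $t\downarrow0$. These limits are supported on $\{y-x\in K\}$. Write $\underline p_i$ and $\overline p_i$ for the lower and upper semicontinuous envelopes of $p_i$. By (5), the marginals satisfy:

| | $x$-marginal | $y$-marginal |
|---|---|---|
| $\pi_+^0$ | at most $\theta\,\overline p_1\omega_U$ | between $\underline p_0\omega_W$ and $\overline p_0\omega_W$ |
| $\pi_-^0$ | between $\underline p_1\omega_U$ and $\overline p_1\omega_U$ | at most $\theta\,\overline p_0\omega_W$ |

**Step 3: the limits preserve normals.** Under either limit, almost every pair has $x\in\partial^*U$, $y\in\partial^*W$ and $y-x\in K$. Up to null sets, $W$ contains both $U+(y-x)$ and $x+K$. Blow up at $y$. The first inclusion gives $\nu_U(x)=\nu_W(y)=:n$, and the second gives $\langle y-x,n\rangle=\sigma_K(n)$. Since $\sigma_W=\sigma_U+\sigma_K$, it follows that $x\in U[N]$ exactly when $y\in W[N]$.

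For $N\subset\{n:\langle n,e\rangle>0\}$, integrate the indicator of this event, divided by $\langle n,e\rangle$, against $\pi_\pm^0$. This yields
$$\int_{W[N]}\underline p_0\,d\mathcal H\le\theta\int_{U[N]}\overline p_1\,d\mathcal H,\qquad\int_{U[N]}\underline p_1\,d\mathcal H\le\theta\int_{W[N]}\overline p_0\,d\mathcal H .$$
Finitely many open hemispheres cover the sphere, so both inequalities hold for every $N$.

The envelopes are bounded on $\bar W$ and agree off $\Gamma$. Chaining the two inequalities gives
$$(1-\theta^2)\int_{W[N]}\underline p_0\,d\mathcal H\le C\big(\mathcal H(U[N]\cap\Gamma)+\mathcal H(W[N]\cap\Gamma)\big).$$
Since $\underline p_0$ is bounded away from zero on $\bar W$, this proves (6). ∎

### 5.3 Completing the Proof

Suppose $\alpha(\epsilon)>0$, and take $U,W$ from Lemma 5. If $\Gamma$ is empty, then (6) and Lemma 3 give $\mu_K=0$, which is false for every norm. It remains to show that if $n_0$ is regular for $\Gamma$, then it is round, contrary to its choice.

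By compactness and the inverse function theorem, there are a neighborhood $N_0$ of $n_0$ and finitely many $C^1$ maps $\xi_j:N_0\to\Gamma$ with two properties. The points at which $n\in N_0$ is normal to one of the hypersurfaces are the $\xi_j(n)$. The singular values of each derivative $D\xi_j$ lie in $[1/C,C]$.

For $N\subset N_0$, almost every point counted on the right of (6) equals some $\xi_j(n)$, where $n\in N$ is its normal. The right side is therefore at most $C\mathcal H(N)$. By Lemma 3, $\mu_K$ is absolutely continuous on $N_0$, and
$$\det\big(\nabla^2\sigma_U+\nabla^2\sigma_K\big)\le C\quad\text{almost everywhere on }N_0.\tag{7}$$

Let $N_1$ be the set of $n\in N_0$ at which $\sigma_U$ and $\sigma_W$ are differentiable and neither gradient equals any $\xi_j(n)$. A point of $U[N_1]$ with normal $n$ equals $\nabla\sigma_U(n)$, and likewise for $W$. So the right side of (6) vanishes for $N_1$, and Lemma 3 gives $\mu_K(N_1)=0$.

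Thus, for $\mu_K$-almost every $n\in N_0$, one of $\nabla\sigma_U(n)$ and $\nabla\sigma_W(n)$ equals some $\xi_j(n)$. Two maps have the same derivative at any density point of their coincidence set at which both are differentiable. Since $\mu_K$ is absolutely continuous on $N_0$, one of the following holds $\mu_K$-almost everywhere there.

- $\nabla^2\sigma_U+\nabla^2\sigma_K=D\xi_j$. Both summands are positive semidefinite, so $\nabla^2\sigma_K\preceq C\,\mathrm{Id}$.
- $\nabla^2\sigma_U=D\xi_j$. Then every eigenvalue of $\nabla^2\sigma_U+\nabla^2\sigma_K$ is at least $1/C$. By (7), the largest eigenvalue is uniformly bounded, and hence so is $\nabla^2\sigma_K$.

Since $K=2\epsilon B$, the vector $n_0$ is round. This contradiction shows that $\alpha(\epsilon)=0$, and Proposition 1 rules out a linear bound. ∎

## 6 Proof of Theorems 4 and 5

In both theorems it suffices to prove, for the stated values of $w$, that
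$$h_w(z)\ge cz\quad\text{for small }z.\tag{8}$$
Indeed, if $\psi(z)\le Cz^k$, Proposition 1 for $\mathbb P^w$ then gives $\Phi_*(Cz^{k+1})\ge cz$. Every loss satisfies this hypothesis with $k=1$.

For the upper bounds, the distribution function of $\eta^*$ is differentiable at almost every $w$. At such $w$ we have $h_w(z)=O(z)$. When $\psi(z)\asymp z^k$, Proposition 1 with $z=\delta^{1/(k+1)}$ gives the matching bound.

### 6.1 Proof of Theorem 4

The proof uses the many nonlinear maps that commute with adding the cube $K$.

Fix $w\in J$, put $U=U_w$, and let $\tau=\tau(w)=\max_{x\in U}x_1$. For $0<t<\epsilon$, define
$$g(s)=\tfrac12\big(t-\operatorname{dist}(s,\tau+2\epsilon\mathbb Z)\big)_+,\qquad T_\pm(x)=x\pm g(x_1)e_1 .$$
The maps $s\mapsto s\pm g(s)$ are increasing bijections that commute with translation by $2\epsilon$. Hence
$$T_\pm(U)+K=T_\pm(U+K).$$

**Step 1: $T_+U$ is nearly optimal.** Set
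$$r(t)=\sum_{i\in\{0,1\}}\sum_\pm\int_{U+K}|p_i\circ T_\pm-p_i|\,dx .$$
We have $\mathbb P_i(T_\pm E)=\int_E(p_i\circ T_\pm)(1\pm g')\,dx$ and $|g'|\le\frac12$. The two Jacobians sum to $2$, so
$$G_w(T_+U)+G_w(T_-U)\ge2M(w)-2r(t).$$
Since $G_w(T_-U)\le M(w)$, it follows that
$$G_w(T_+U)\ge M(w)-2r(t).\tag{9}$$

The maps move points only inside slabs of width $2t$, along segments parallel to $e_1$. Only finitely many slabs meet $U+K$. Separating the segments that meet $\Gamma$ from those that do not gives
$$r(t)\le Ct^2+Ct\,\mathcal H\big(\Gamma\cap\{g(x_1)>0\}\big).$$
Because $e_1$ is regular, it is normal to the hypersurfaces at only finitely many points. Let $\Xi$ be the set of their first coordinates. Elsewhere the hypersurfaces are transverse to the hyperplanes $\{x_1=s\}$. Consequently $r(t)=o(t)$ always, and $r(t)=O(t^2)$ if $\tau\notin\Xi+2\epsilon\mathbb Z$.

**Step 2: $T_+U$ contains new mass of order $t$.** The set $U+K$ contains a translate of $K$ whose top face lies at height $\tau+2\epsilon$. For small $s$, deleting $\{x_1>\tau-s\}$ from $U$ removes the top layer of thickness $s$ from this cube. That layer has $\mathbb P_0$-mass at least $cs$. Since $U$ is optimal,
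$$\mathbb P_1\big(U\cap\{x_1>\tau-s\}\big)\ge cs .$$
Let $F_t=T_+(U\cap\{x_1>\tau-t/3\})$. Then $F_t\subset\{x_1>\tau\}$. A change of variables and $r(t)=o(t)$ give $\mathbb P_1(F_t)\ge c't$ for some $c'>0$ and all small $t$.

**Step 3: the new mass has $u$ close to $w$.** On $\{x_1>\tau\}$ we have $u\le w$, $\mathbb P_1$-almost everywhere. By (3) and (9),
$$\int_{F_t}(w-u)\,d\mathbb P_1\le2r(t).\tag{10}$$
If $w'<w$ in $J$ had $\tau(w')=\tau(w)$, the left side would be at least $(w-w')c't$. This contradicts $r(t)=o(t)$. Thus $\tau$ is injective on $J$, and $\tau(w)\notin\Xi+2\epsilon\mathbb Z$ for all but countably many $w$.

For these $w$, Markov's inequality and (10) give
$$h_w(z)\ge\mathbb P_1\big(F_t\cap\{0\le w-u\le z\}\big)\ge c't-Ct^2/z .$$
Taking $t=c'z/(2C)$ proves (8). ∎

### 6.2 Proof of Theorem 5

Write $V(E)=\operatorname{vol}(E+K)$. The following inequality is proved in Appendix A by the nearest-point method of Kneser (1951).

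**Lemma 6.** If $E'\subset E$ are compact and $0<\lambda<1$, then $V(\lambda E)-V(\lambda E')\le V(E)-V(E')$.

Since $\mathbb P_1$ is supported on $D$, maximizing $G_w$ amounts to maximizing
$$\kappa_w\operatorname{vol}(E)-V(E)\quad\text{over }E\subset D,\qquad\text{where }\kappa_w=\frac{(1-w)c_1}{wc_0}.$$
Fix $w\in J$ and put $U=U_w$. This set has positive volume because $G_w(D)>0$.

We claim that $U\ne D$. Otherwise $D$ would maximize $G_v$ for every $v<w$, and $M$ would be affine on $(0,w)$. Then $\eta^*$ would have no mass in $(0,w)$, so $\mathbb P^{w/2}$ would be proper with a positive Massart margin. This contradicts Theorem 2, since every direction is regular for the sphere. As $U$ is closed, $\operatorname{vol}(U)<\operatorname{vol}(D)$.

Let $0<z<w$ and $\lambda=(1-z/w)^{1/d}$, so that $\kappa_{w-z}>\lambda^{-d}\kappa_w$. Fix $a\in D$ and put
$$F(x)=\lambda x+(1-\lambda)a,\qquad U'=U_{w-z},\qquad E'=\{x\in U:F(x)\in U'\}.$$
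Using in turn the optimality of $U'$, the inclusion $FE'\subset U'$, Lemma 6 and the optimality of $U$, we obtain
$$\begin{aligned}\kappa_{w-z}\operatorname{vol}(FU\setminus U')&\le V(U'\cup FU)-V(U')\le V(FU)-V(FE')\\&\le V(U)-V(E')\le\kappa_w\operatorname{vol}(U\setminus E')=\kappa_w\lambda^{-d}\operatorname{vol}(FU\setminus U').\end{aligned}$$
Hence $U\setminus E'$ is null. The set $E'$ is closed and $U$ is the support of an absolutely continuous measure, so $E'=U$. Since $a$ was arbitrary,
$$U_{w-z}\supset\lambda U+(1-\lambda)D .$$
The Brunn–Minkowski inequality and $\operatorname{vol}(U)<\operatorname{vol}(D)$ now give $\operatorname{vol}(U_{w-z}\setminus U)\ge cz$. By Lemma 2, $w-z\le u\le w$ almost everywhere on this set. This proves (8). ∎

## 7 Proof of Theorem 3 and Corollary 1

### 7.1 Proof of Theorem 3

We construct a map that pairs the two classes almost optimally and has Jacobian close to one.

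**Step 1: coordinates near $\Gamma$.** For $x\in\Gamma$, let $\xi(x)$ be the point of $B$ with outer normal $\nu_A(x)$. Adding two instances of (1) shows that $\xi$ is Lipschitz. Let $s(y)$ be the signed $\|\cdot\|$-distance to $\Gamma$, negative in $A$.

By (1), $B$ lies in a Euclidean ball of radius $1/(2c_B)$ that has normal $\nu_A(x)$ at $\xi(x)$. Since $\Gamma$ is compact and $C^2$, there is $s_0>0$ such that $s(x+t\xi(x))=t$ for $|t|\le s_0$. Conversely, suppose $|s(y)|\le s_0$ and $\bar y\in\Gamma$ is a nearest point to $y$. Tangency gives
$$y=\bar y+s(y)\xi(\bar y).$$
If $s_0\operatorname{Lip}(\xi)<\frac12$, this identity shows that $\bar y$ is unique and Lipschitz in $y$. So $(\bar y,s)$ are bi-Lipschitz coordinates near $\Gamma$.

**Step 2: an upper bound on $M$.** Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-s_0/2,s_0/2]$, and zero outside $[-s_0,s_0]$. Define
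$$T(y)=y+2\epsilon\,\chi(s(y))\,\xi(\bar y),$$
with $T(y)=y$ when $|s(y)|>s_0$. For small $\epsilon$, this is a bi-Lipschitz bijection with $\det DT=1+O(\epsilon)$ and $\|T(y)-y\|\le2\epsilon$. Up to a null set, the points it carries across $\Gamma$ form the layer $\Lambda=\{-2\epsilon<s<0\}$. Set
$$q=(p_0\circ T)\det DT,\qquad d\tilde{\mathbb P}=(p_1+q)\,dy,\qquad\tilde\eta=\frac{p_1}{p_1+q}.$$
As $\epsilon\to0$, uniformly outside a null set,
$$\tilde\eta=\eta+o(1)\ \text{ off }\Lambda,\qquad\tilde\eta(y)=\eta_\Gamma(\bar y)+o(1)\ \text{ on }\Lambda.\tag{11}$$
Since $T(U)\subset U+K$, every Borel set $U$ satisfies
$$G_w(U)\le\int_U(\tilde\eta-w)\,d\tilde{\mathbb P}\le\tilde M(w):=\int(\tilde\eta-w)_+\,d\tilde{\mathbb P}.\tag{12}$$

**Step 3: a matching set.** Let $0<z<\alpha_0$ and $|w-\frac12|\le z$. Put
$$Q=\{\eta_\Gamma\ge w\}\subset\Gamma,\qquad U=\{s\le-2\epsilon\}\cup\{y\in\Lambda:\bar y\in Q\}.$$
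Let $Q_\epsilon$ be the $C\epsilon$-neighborhood of $Q$ in $\Gamma$. We have $T(\{s\le-2\epsilon\})=\bar A$. A point $y\in U+K$ outside $\bar A$ is within $2\epsilon$ of $U\cap\Lambda$, so $0<s(y)<2\epsilon$ and $\bar y\in Q_\epsilon$ for a suitable $C$. Therefore
$$U+K\subset T\big(U\cup\{y\in\Lambda:\bar y\in Q_\epsilon\}\big),$$
which gives
$$G_w(U)\ge\int_U(\tilde\eta-w)\,d\tilde{\mathbb P}-C\epsilon\,\mathcal H(Q_\epsilon\setminus Q).\tag{13}$$

**Step 4: the lower limit.** Suppose also that $z<\alpha_\Gamma$. Then $Q$ does not depend on $w$, and it is both open and closed in $\Gamma$. For small $\epsilon$ we have $Q_\epsilon=Q$. By (11), $U=\{\tilde\eta>w\}$ up to null sets, for all these $w$ at once. By (12) and (13), $U$ maximizes each $G_w$. Hence $\alpha(\epsilon)\ge z$ by (4), and $\liminf\alpha(\epsilon)\ge\min(\alpha_0,\alpha_\Gamma)$.

**Step 5: the upper limit.** Suppose instead that $\alpha_\Gamma<z<\alpha_0$, and fix $w$ as in Step 3. Since $Q$ is closed, $\mathcal H(Q_\epsilon\setminus Q)\to0$. By (11), $U$ differs from $\{\tilde\eta>w\}$ only on a part of $\Lambda$ where $|\tilde\eta-w|=o(1)$. Thus $M(w)=\tilde M(w)+o(\epsilon)$. Using this at $w=\frac12$ and $w=\frac12\pm z$ in (4) gives
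$$\int\big(z-|\eta^*-\tfrac12|\big)_+\,d\mathbb P^*=\int\big(z-|\tilde\eta-\tfrac12|\big)_+\,d\tilde{\mathbb P}+o(\epsilon)\ge c\epsilon .$$
The last inequality uses the part of $\Lambda$ near a minimizer of $|\eta_\Gamma-\frac12|$. Hence $\alpha(\epsilon)<z$ for small $\epsilon$.

Finally, $G_w(E)\le\int_E(\eta-w)\,d\mathbb P$, with convergence as $\epsilon\to0$ when $E$ is compact. By inner regularity, $M(w)\to\int(\eta-w)_+\,d\mathbb P$. For $\alpha_0<z<\frac12$, the left side of (4) therefore has a positive limit. So $\limsup\alpha(\epsilon)\le\alpha_0$ as well. ∎

### 7.2 Proof of Corollary 1

Part 1 follows from Theorem 3 and Proposition 1. Part 2 follows from Theorem 2 once we show that a Massart distribution is proper at all small radii, in any norm.

For small $\epsilon$ we have $G_{1/2}(\bar A)>0$, so $U=U_{1/2}$ is nonempty. Choose $\rho$ with $\bar A\subset\frac\rho4B$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and supported in $[\rho/2,2\rho]$, with $\chi(\rho)=1$. For small $\epsilon$, the map
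$$T(x)=x+2\epsilon\chi(\|x\|)\frac{x}{\|x\|}$$
is a bi-Lipschitz bijection from $\{\|x\|>\rho\}$ onto $\{\|x\|>\rho+2\epsilon\}$. Because $\alpha_0>0$, it satisfies $(p_0\circ T)\det DT\ge p_1$ there.

Replacing $U$ by $U\cap\rho B$ removes $T(U\setminus\rho B)$ from $U+K$, and $\mathbb P_0(T(U\setminus\rho B))\ge\mathbb P_1(U\setminus\rho B)$. So the closed set $U\cap\rho B$ also maximizes $G_{1/2}$. By Lemma 2 it contains $U$, and the distribution is proper. ∎

## 8 Related Works

**Surrogate Risk Bounds:** Bartlett et al. (2006) give the standard bounds and their improvements under low noise. Frongillo and Waggoner (2021) show that polyhedral surrogates have linear bounds, while sufficiently smooth and strongly convex ones have at best square-root bounds over all distributions. Under the $\ell_\infty$ attacks of Theorem 4, the corresponding exponents are $1/2$ and $1/3$, and they are forced by a single fixed distribution.

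**Adversarial Consistency and Bounds:** Meunier et al. (2022) and Frank and Niles-Weed (2023) study which losses are consistent for all distributions. Frank (2024a) ties consistency for a given distribution to uniqueness of the adversarial Bayes classifier. The closest work is Frank (2025), whose questions we address. It notes, using a one-dimensional example from Frank (2024b), that Massart's condition for the data need not pass to the attack. In that example consistency itself fails. For almost every prior in Theorems 4 and 5, consistency holds and only the rate deteriorates. Li and Telgarsky (2023) relate surrogate risks to reweighted classification problems, as we do in Section 4.2. Their bounds optimize the decision threshold, whereas ours keep it at zero.

**The Geometry of Adversarial Training:** Bungert et al. (2023) express adversarial training as a nonlocal perimeter problem. Bungert and Stinson (2024) compute its limit for discontinuous densities. Their limiting weight compares one-sided traces, as $\eta_\Gamma$ does. Morris et al. (2026) bound the distance between adversarial and standard Bayes classifiers for continuous densities and arbitrary norms. They use tubular coordinates and radial comparison maps of the kind in Section 7. The Lipschitz field $\xi$ is the Cahn–Hoffman field, as in Bellettini et al. (2001). These works do not study the Massart margin of the attack.

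**Total Variation Denoising:** A local analogue of a set that stays optimal as $w$ varies is exact recovery of shapes with an $L^1$ fidelity term (Chan and Esedoğlu, 2005). Dabrock (2017) characterizes minimizers of the anisotropic problem and computes how a crystalline anisotropy changes a disc. The first step in the proof of Theorem 5 is a nonlocal counterpart of that effect.

## 9 Conclusion

For generic Massart distributions whose larger class density jumps along the decision boundary, linear surrogate risk bounds survive small attacks exactly when the norm is 2-uniformly convex. Under $\ell_\infty$ attacks on piecewise Lipschitz data, the optimal exponents are generically $1/2$ for the hinge loss and $1/3$ for the usual smooth losses.

The lower bounds assume a bounded optimal classifier and a positive density for the surrounding class. They concern all Borel functions, and we have not tracked how their constants depend on the dimension or the radius. For norms other than $\ell_\infty$, we proved the sharp exponents only for the example in Theorem 5. Whether they hold for generic piecewise Lipschitz data under every norm covered by Theorem 2 remains open.

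## A Parallel Sets

**Proof of Lemma 1.** The claims are local, so assume $E$ is bounded. Split it into finitely many pieces $E_j\subset a_j+\frac r2B$. For $x\in E_j$, the convex set $L=x-a_j+rB^\circ$ contains $\frac r2B^\circ$. Hence $L+\frac{tr}2B^\circ\subset(1+t)L$.

Adding $\frac{tr}2B^\circ$ therefore multiplies the volume of $E_j+rB^\circ$ by at most $(1+t)^d$. It increases the volume of $E+rB^\circ$ by $O(t)$. So the boundary is null, and translating the indicator function by $v$ changes it by $O(|v|)$ in $L^1$. The latter property implies finite perimeter. ∎

**Proof of Lemma 6.** First let $E$ be finite, and order its points. Given $y\in(\lambda E+K)\setminus(\lambda E'+K)$, let $x$ be the first point of $E$ that minimizes $\|y-\lambda x\|$. Put $b=y-\lambda x\in K$.

For $\tilde x\in E$, the function $q(s)=\|b+s(x-\tilde x)\|$ is convex and satisfies $q(\lambda)\ge q(0)$. Hence $q(1)\ge q(\lambda)$. It follows that $x+b\notin E'+K$ and that $x$ is the first point of $E$ nearest to $x+b$. So $y\mapsto x+b$ is an injective piecewise translation into $(E+K)\setminus(E'+K)$, which proves the inequality.

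For compact sets, exhaust countable dense subsets of $E'$ and $E$ by nested finite sets, and pass to the limit using Lemma 1. ∎

## B Deferred Proofs from Section 5

We use two facts about convex bodies with nonempty interior (Schneider, 2014, Sections 2.2 and 4.2). Almost every boundary point has a unique normal. If $L_j\to L$ in Hausdorff distance, then $\mathcal H|_{\partial L_j}\to\mathcal H|_{\partial L}$ weakly.

**Proof of Lemma 3.** By inner regularity, assume $N$ is compact. Put $L=\operatorname{conv}(U)+K$, and consider the compact set
$$Y=\{x+b:\ x\in U,\ b\in K,\ \langle x,n\rangle=\sigma_U(n)\text{ and }\langle b,n\rangle=\sigma_K(n)\text{ for some }n\in N\}\subset\partial L .$$
At $x+b\in Y$, the set $W$ has positive lower density because it contains $x+K^\circ$. It also lies in the half-space through $x+b$ with outer normal $n$. So almost every point of $Y$ lies in $\partial^*W$, and has normal $n$ there. Thus $\mathcal H(W[N])\ge\mathcal H(Y)$.

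For the first inequality, begin with a finite ordered set $U$. Take each $b\in\partial K$ that has a unique normal $n\in N$, and translate it by the first maximizer of $\langle\cdot,n\rangle$ in $U$. This maps a set of area $\mu_K(N)$ into $Y$ by finitely many translations. Distinct pieces overlap only at points where $L$ has two normals, and these form a null set. Hence $\mathcal H(Y)\ge\mu_K(N)$.

For general $U$, choose finite sets $U_j\subset U$ converging to $U$ in Hausdorff distance. The corresponding sets $Y_j$ eventually lie in any closed neighborhood $Y'$ of $Y$. Weak convergence gives $\mathcal H(\partial L\cap Y')\ge\mu_K(N)$. Now shrink $Y'$ to $Y$.

For the second inequality, let $N'$ be the set of $n\in N$ at which both Hessians exist and $\nabla^2\sigma_L=\nabla^2\sigma_U+\nabla^2\sigma_K$ is invertible. Then $\nabla\sigma_L$ maps $N'$ into $Y$. It is injective there: equal gradients at $n\ne n'$ would make $\sigma_L$ linear on the cone they span, and so make $\nabla^2\sigma_L(n)$ singular. Being differentiable on $N'$, the map is Lipschitz on each of countably many pieces of $N'$. The area formula gives $\mathcal H(Y)\ge\int_N\det\nabla^2\sigma_L\,d\mathcal H$. ∎

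**Proof of Lemma 4.** By compactness, there is one constant $C$ such that almost every $b\in\partial B$ has a unique normal $n$, at which $\nabla^2\sigma_B(n)$ exists and has norm at most $C$. If $b'\in\partial B$ is close enough to such a point $b$ and has normal $n'$, then
$$|b'-b|\le2C|n'-n| .$$

Cover $\partial B$ by finitely many relatively open pieces, each the graph of a Lipschitz convex function $g$ on a ball in suitable orthonormal coordinates. The unit normal is a $1$-Lipschitz function of $\nabla g$. The displayed inequality therefore gives $\nabla^2g\succeq\frac1{2C}\mathrm{Id}$ almost everywhere. The singular part of the distributional Hessian of $g$ is positive semidefinite, so $g-\frac1{4C}|\cdot|^2$ is convex.

This proves (1) for all $b\in\partial B$ and all $b'\in B$ within some fixed distance $\rho$ of $b$. If $b'$ is farther away, apply the inequality to the point of $[b,b']$ at distance $\rho$ from $b$. This gives $\langle b-b',n\rangle\ge c\rho^2$, and (1) follows because $B$ is bounded. ∎
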